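\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{2D Eigenvalue Problem for Gaussian Pairs:\\ Number and Location of Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two dimensional eigenvalue problem (2DEVP) of a generic $n\times n$ Hermitian pair $(A,C)$ has at most $n(n-1)$ solutions. We determine how many it has when $A$ and $C$ are independent Gaussian matrices, either both real symmetric or both complex Hermitian. The number of 2D-eigenvalues is $a\,n\log n+b\,n$, with explicit constants $a$ and $b$, up to a random error of mean absolute value $O(n^{19/20}\log n)$. This is a case of a law of large numbers that holds uniformly over all shifts $C+mI$ and also locates the solutions. The logarithm disappears when the shift is comparable to the norm of $C$. For the unshifted Gaussian pair, we further show that the $k$-th eigencurve of $A-\mu C$ has a unique stationary point with probability tending to one if and only if $\min(k,n-k)=o(n)$.
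\end{abstract}

\section{Introduction}

Given Hermitian matrices $A,C\in\mathbb{C}^{n\times n}$, consider the equations
\begin{equation}\label{2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1
\end{equation}
for $\mu,\lambda\in\R$ and $x\in\mathbb{C}^n$. Su, Lu and Bai \cite{SLB} named this the \emph{two dimensional eigenvalue problem} (2DEVP) and called $(\mu,\lambda)$ a \emph{2D-eigenvalue}. Let $\lambda_1(\mu)\ge\cdots\ge\lambda_n(\mu)$ be the sorted eigencurves of $A-\mu C$. When these curves do not meet, the 2D-eigenvalues are exactly their stationary points. They are therefore the candidates in every eigenvalue optimization problem $\inf_\mu\lambda_k(\mu)$, and the possible targets of a local method such as the Rayleigh quotient iteration of \cite{LSB}.

It is shown in \cite{SLB} that a solution exists when $C$ is indefinite, and a criterion is given for the number of 2D-eigenvalues to be finite. Plestenjak \cite{Ple} notes that a generic pencil has $n(n-1)$ critical points $(\mu,\lambda)\in\mathbb{C}^2$, and computes them from a problem of order $2n^2$. Only the real ones solve \eqref{2devp}, and their number depends strongly on the pair. For instance, a generic diagonal pair in which $C$ has $p$ positive entries has $p(n-p)$ of them.

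Our objective is to find the number and the location of the solutions for a Gaussian pair. Let $N$ be the number of 2D-eigenvalues and $\gamma_E$ Euler's constant. For independent real symmetric Gaussian $A$ and $C$ we prove
\begin{equation}\label{real}
N=\frac{2}{\pi}\,n\bigl(\log n+\gamma_E+4\log2-2\bigr)+\mathcal R,
\end{equation}
and for independent complex Hermitian Gaussian $A$ and $C$ we prove
\begin{equation}\label{complex}
N=\frac{4}{\pi^2}\,n\Bigl(\log n+\gamma_E+3\log2-\frac32+\frac{\pi^2}{8}\Bigr)+\mathcal R .
\end{equation}
In both cases $\E|\mathcal R|=O(n^{19/20}\log n)$. Thus the two terms describe an individual random pair, and not only the average. Both formulas follow from Theorem~\ref{thm:main}, which allows an arbitrary shift of $C$ and a restriction on $|\mu|$. Theorem~\ref{thm:opt} gives the threshold in $k$ at which $\lambda_k$ acquires additional stationary points.

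Several of our tools have a history. Expected numbers of real solutions of random eigenvalue problems were found by Edelman, Kostlan and Shub \cite{EKS}. The Kac--Rice method \cite{AW} has been combined with random matrices to count stationary points since \cite{Fy04}. The rotation in Section~\ref{sec:param} is standard in the study of level dynamics \cite{Wil,ZD}. The limiting law of the curvature was proposed by Zakrzewski and Delande \cite{ZD} and derived by von Oppen \cite{vO} and by Fyodorov and Sommers \cite{FS}. We need that law for each individual eigenvalue and with a uniform rate, so we prove it by a loop equation \cite{Joh} and Stein's method \cite{Stein}. The level crossings of random pencils studied in \cite{Sha} form a different set: they are the complex $\mu$ at which two eigenvalues coincide.

The main difficulty is to pass from the mean of $N$ to $N$ itself. We show that the count changes little when $C$ is shifted slightly, because inflection points of small slope are rare. The count averaged over small shifts is an integral of quantities that each involve a single $\mu$. Each of them concentrates because it involves many eigencurves. No estimate of correlations between different values of $\mu$ is required.

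Section~\ref{sec:param} describes the associated parameter eigenvalue problem. Section~\ref{sec:curv} treats the curvature of the eigencurves. Section~\ref{sec:one} counts the 2D-eigenvalues on one eigencurve, and Section~\ref{sec:number} proves the law of large numbers. We return to eigenvalue optimization in Section~\ref{sec:opt} and conclude in Section~\ref{sec:concl}.

\section{The associated parameter eigenvalue problem}\label{sec:param}

A \emph{Gaussian matrix} has density proportional to $\exp(-\frac\beta4\tr H^2)$ on the real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of order $n\ge2$. Its diagonal entries are distributed as $\xi\sim\mathcal N(0,2/\beta)$, whose density we denote by $\phi$. Throughout the paper,
\begin{equation}\label{model}
A,\ G\ \text{are independent Gaussian matrices},\qquad C=G+mI,\quad m\in\R .
\end{equation}
We do not condition on $C$ being indefinite. A definite $C$ simply gives no solution. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. In particular, they do not depend on $n$, $m$ or an index $j$. We write $\|Y\|_p=(\E|Y|^p)^{1/p}$.

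Put $\mu=\tan\theta$ and
\[
H(\theta)=A\cos\theta-G\sin\theta,\qquad K(\theta)=H'(\theta)=-A\sin\theta-G\cos\theta .
\]
Matrices with a multiple eigenvalue form an algebraic cone of codimension at least two. Hence, almost surely, the eigenvalues $\ell_1(\theta)>\cdots>\ell_n(\theta)$ of $H(\theta)$ are simple and analytic for all $\theta$. We always write $K$ in an orthonormal eigenbasis of $H$, and set
\[
\xi_j=K_{jj},\qquad w_{jk}=|K_{jk}|^2,\qquad
X_j=\sum_{k\ne j}\frac{w_{jk}}{\ell_j-\ell_k},\qquad
z_j=\frac{m-\ell_j\sin\theta}{\cos\theta}.
\]

\begin{proposition}\label{prop:der}
Let $v_j(\theta)=\lambda_j'(\tan\theta)$. Let $y$ have the entries $y_j=0$ and $y_k=K_{kj}/(\ell_j-\ell_k)$ for $k\neq j$. Then
\begin{gather}
v_j=\xi_j\cos\theta+\ell_j\sin\theta-m=(\xi_j-z_j)\cos\theta,\label{v}\\
v_j'=2X_j\cos\theta,\qquad X_j'=3\bigl(y^HKy-\xi_j\,y^Hy\bigr).\label{vprime}
\end{gather}
\end{proposition}
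\begin{proof}
By the perturbation series for a simple eigenvalue, the $j$-th eigenvalue of $H+sK$ is
\[
\Lambda(s)=\ell_j+s\xi_j+s^2X_j+s^3(y^HKy-\xi_jy^Hy)+\cdots .
\]
Since $\ell_j(\theta+t)=\cos t\,\Lambda(\tan t)$, we have $\ell_j'=\xi_j$ and
$(\ell_j''+\ell_j)(\theta+t)=\sec^3t\,\Lambda''(\tan t)$. At $t=0$ this gives $\ell_j''+\ell_j=2X_j$, and its derivative at $t=0$ gives $X_j'$. The other formulas follow by differentiating $\lambda_j(\tan\theta)=\ell_j\sec\theta-m\tan\theta$.
\end{proof}

Since $\lambda_j'=-x^HCx$ for the corresponding unit eigenvector $x$, the 2D-eigenvalues on $\lambda_j$ correspond to the zeros of $v_j$ in $(-\pi/2,\pi/2)$. By \eqref{v}, $v_j$ extends analytically to the closed interval.

For fixed $\theta$, the matrices $H$ and $K$ are independent and Gaussian, and this remains true after the change of basis in $K$. Thus $H$, the $\xi_j$ and the $w_{jk}$ ($j<k$) are all independent. The density of $w_{jk}$ is proportional to $w^{\beta/2-1}e^{-\beta w/2}$. The density of the eigenvalues on $\{\ell_1>\cdots>\ell_n\}$ is
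\begin{equation}\label{density}
\varrho\propto e^{-U},\qquad U=\frac\beta4\sum_j\ell_j^2-\beta\sum_{j<k}\log(\ell_j-\ell_k).
\end{equation}
In particular, $\E|\ell_j-\ell_k|^{-1}<\infty$ and $\E|X_j|<\infty$.

Define $q_j\in(-1,1)$, $\gamma_j$ and $\Delta_j$ by
\[
\frac2\pi\int_{q_j}^1\sqrt{1-x^2}\,dx=\frac{j-1/2}{n},\qquad
\gamma_j=2\sqrt n\,q_j,\qquad \Delta_j=|\ell_j-\gamma_j| .
\]
We use the following weak form of the rigidity theorem of Erd\H{o}s, Yau and Yin.

\begin{theorem}[\cite{EYY}]\label{thm:rigid}
For every $D>0$ there is $c_D$ such that, for fixed $\theta$,
$\PP(\max_j\Delta_j>n^{-1/7})\le c_Dn^{-D}$.
\end{theorem}

Also, $\ell_j$ is a $1$-Lipschitz function of $H$ in the Frobenius norm. It therefore has Gaussian tails about its median, uniformly in $n$ and $j$ \cite{BLM}. Consequently, for each fixed $p\geq1$,
\begin{equation}\label{rigid}
\|\Delta_j\|_p\le c_p\,n^{-1/7},\qquad \E e^{p\Delta_j}\le c_p .
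\end{equation}

Finally, we introduce the weights
\[
\omega_j(\theta)=e^{-|m-\gamma_j\sin\theta|},\qquad \Omega(\theta)=\sum_j\omega_j(\theta).
\]
Since $\gamma_j-\gamma_{j+1}\ge\pi/\sqrt n$, we have
\begin{equation}\label{Omega}
\Omega\lesssim\min\Bigl(n,\frac{\sqrt n}{|\sin\theta|}\Bigr),\qquad
\int_{-\pi/2}^{\pi/2}\Omega\,d\theta\lesssim\sqrt n\log n,\qquad
\int_{-\pi/2}^{\pi/2}\sqrt\Omega\,d\theta\lesssim n^{1/4}.
\end{equation}
The weights enter through the elementary bound
\begin{equation}\label{envelope}
e^{-|t|}\lesssim\omega_je^{\Delta_j}\qquad\text{whenever}\quad
|t\cos\theta-(m-\gamma_j\sin\theta)|\le1+\Delta_j .
\end{equation}

\section{Curvature of the eigencurves}\label{sec:curv}

In this section $\theta$ and $j$ are fixed. We abbreviate $X=X_j$, $\ell=\ell_j$, $w_k=w_{jk}$ and $d_k=\ell_j-\ell_k$ for $k\ne j$.

Let $T_\beta$ have density proportional to $(1+t^2)^{-1-\beta/2}$, which is the Zakrzewski--Delande law. Put $e_\beta(q)=\E|q+\sqrt{1-q^2}\,T_\beta|$ for $|q|\le1$. Direct integration gives
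\begin{equation}\label{ebeta}
e_1(q)=1,\qquad e_2(q)=\frac2\pi\bigl(\sqrt{1-q^2}+q\arcsin q\bigr).
\end{equation}
Note that $2/\pi\le e_\beta\le1$, $e_\beta(\pm1)=1$, and $e_\beta(q)>|q|$ for $|q|<1$.

\begin{theorem}\label{thm:curv}
We have $\|X_j\|_{3/2}\lesssim\sqrt n$. For every $1$-Lipschitz function $g$,
\[
\Bigl|\E g(X_j)-\E g\Bigl(\sqrt n\,\bigl(q_j+\sqrt{1-q_j^2}\,T_\beta\bigr)\Bigr)\Bigr|\lesssim n^{1/4}.
\]
In particular, with $\kappa_j=2\sqrt n\,e_\beta(q_j)$,
\begin{equation}\label{meanX}
2\E|X_j|=\kappa_j+O(n^{1/4}).
\end{equation}
\end{theorem}

The theorem rests on an exact identity, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:stein}
If $f\in C^2(\R)$ and $f$, $(1+|x|)f'$, $f''$ are bounded, then
\begin{equation}\label{stein}
\E\Bigl[(X^2-\ell X+n-1)f'(X)+\frac2\beta Xf''(X)-\beta\Bigl(X-\frac\ell2\Bigr)f(X)\Bigr]=0 .
\end{equation}
\end{proposition}

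\begin{proof}[Proof of Theorem~\ref{thm:curv}]
For the moment bound, let $R>0$ and
\[
f(x)=x(n+x^2)^{-1/4}(1+x^2/R)^{-1/4}.
\]
Then $xf'=\alpha f$, where
\[
\alpha=1-\frac{x^2}{2(n+x^2)}-\frac{x^2}{2(R+x^2)}\in(0,1],
\]
and $\alpha\le3/4$ for $x^2\ge n$. Moreover $|f'|+|xf''|\lesssim n^{-1/4}$ and $|f|^3\le xf$. Let $J=\E[Xf(X)]$, which is finite. By \eqref{stein}, H\"older's inequality and $\|\ell\|_{3/2}\lesssim\sqrt n$,
\[
\tfrac14(J-n^{3/4})\le\E[(\beta-\alpha)Xf(X)]
\lesssim\E|\ell f(X)|+n^{3/4}\lesssim\sqrt n\,J^{1/3}+n^{3/4}.
\]
Hence $J\lesssim n^{3/4}$. Letting $R\to\infty$ gives $\E|X|^{3/2}\lesssim n^{3/4}$.

For the second assertion we may assume that $g\in C^1$. Put
\[
a=\gamma_j/2,\qquad b_0=\sqrt{n-a^2},\qquad b=\max(b_0,n^{1/4}),
\]
and $\tilde g(t)=[g(a+bt)-\E g(a+bT_\beta)]/b$. Then $|\tilde g'|\le1$, $|\tilde g(t)|\le1+|t|$ and $\E\tilde g(T_\beta)=0$. The function
\[
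\Phi(t)=(1+t^2)^{\beta/2}\int_{-\infty}^t\frac{\tilde g(s)\,ds}{(1+s^2)^{1+\beta/2}}
=-(1+t^2)^{\beta/2}\int_t^{\infty}\frac{\tilde g(s)\,ds}{(1+s^2)^{1+\beta/2}}
\]
satisfies $|\Phi|\lesssim1$ and $(1+t^2)\Phi'-\beta t\Phi=\tilde g$. This equation and its derivative give $|\Phi'|\lesssim(1+|t|)^{-1}$ and $|\Phi''|\lesssim(1+t^2)^{-1}$. Thus $f(x)=\Phi((x-a)/b)$ satisfies
\[
\bigl((x-a)^2+b^2\bigr)f'-\beta(x-a)f=g(x)-\E g(a+bT_\beta).
\]
It also satisfies $|f|\lesssim1$, $|f'|\lesssim n^{-1/4}$, $|xf'|\lesssim n^{1/4}$ and $|xf''|\lesssim1$. Put $x=X$, take expectations and subtract \eqref{stein}. Since $0\le b^2-b_0^2\le\sqrt n$, we obtain
\begin{align*}
|\E g(X)-\E g(a+bT_\beta)|
&\lesssim\E\bigl[\Delta_j(|Xf'(X)|+|f(X)|)+\sqrt n\,|f'(X)|+|Xf''(X)|\bigr]\\
&\lesssim n^{1/4}.
\end{align*}
Replacing $b$ by $b_0$ adds an error of at most $n^{1/4}\E|T_\beta|$.
\end{proof}

By H\"older's inequality, \eqref{rigid} and the moment bound, for any absolute constant $c$,
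\begin{equation}\label{holder}
\E\bigl[|X_j|^pe^{c\Delta_j}\bigr]\lesssim n^{p/2}\quad(1\le p\le\tfrac43),\qquad
\E\bigl[|X_j|\Delta_je^{c\Delta_j}\bigr]\lesssim n^{1/2-1/7}.
\end{equation}

Derivatives of $X$ involve $d_k^{-2}$, which is not integrable for neighboring eigenvalues when $\beta=1$. The next proposition removes this obstacle.

\begin{proposition}\label{prop:ibp}
For every $t>0$,
\[
\E\Bigl[\one_{|X|<t}\sum_{k\neq j}\frac{w_k+w_k^2}{d_k^2}\Bigm|H\Bigr]\lesssim t\,\E\bigl[|X|\bigm|H\bigr].
\]
\end{proposition}
\begin{proof}
All expectations in this proof are conditional on $H$. Let $\sigma^2=\sum_kd_k^{-2}$ and $\psi(x)=\max(-t,\min(x,t))$. Integration by parts against the density of $w_k$ gives
\[
\E[(w_k+w_k^2)g'(w_k)]=\E[P(w_k)g(w_k)],\qquad P(w)=\tfrac\beta2w^2-w-\tfrac\beta2,
\]
for bounded Lipschitz $g$. In particular $\E P(w_k)=0$. The left side of the assertion therefore equals
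\[
\E\Bigl[\psi(X)\sum_k\frac{P(w_k)}{d_k}\Bigr]\lesssim t\sigma .
\]
The centered variable $Y=X-\E X$ has $\E Y^2=2\sigma^2/\beta$ and $\E Y^4\lesssim\sigma^4$. Since $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$, we get $\sigma\lesssim\E|Y|\le2\E|X|$.
\end{proof}

\section{2D-eigenvalues on one eigencurve}\label{sec:one}

For an interval $\Theta\subseteq(-\pi/2,\pi/2)$, let $N_j(\Theta)$ be the number of 2D-eigenvalues on $\lambda_j$ with $\arctan\mu\in\Theta$. We omit $\Theta$ when it is the whole interval. The mean is given by a formula of Kac--Rice type.

\begin{theorem}\label{thm:rice}
We have
\[
\E N_j(\Theta)=\int_\Theta\E\bigl[2|X_j|\phi(z_j)\bigr]\,d\theta\lesssim\sqrt n\int_\Theta\omega_j\,d\theta .
\]
\end{theorem}

We derive it from a stronger statement, which is also the first step toward concentration. Replacing $C$ by $C+sI$ replaces $v_j$ by $v_j-s$. For $0<\eps\le1$, let $N_j^\eps(\Theta)$ be the average of the resulting counts over $|s|<\eps$. By a change of variables and \eqref{vprime},
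\begin{equation}\label{smoothed}
N_j^\eps(\Theta)=\int_\Theta2\chi_j|X_j|\,d\theta,\qquad
\chi_j=\frac{\cos\theta}{2\eps}\,\one_{|v_j|<\eps}.
\end{equation}
By \eqref{v}, $\bar\chi_j=\E[\chi_j\mid H]$ is the average of $\phi$ over the interval $|t-z_j|<\eps/\cos\theta$. So \eqref{envelope} gives
\begin{equation}\label{chibar}
\bar\chi_j\lesssim\omega_je^{\Delta_j}.
\end{equation}

\begin{proposition}\label{prop:stable}
For $0<\eps\le1$,
\[
\E|N_j(\Theta)-N_j^\eps(\Theta)|\lesssim
\sqrt n\int_\Theta\min\Bigl(1,\frac{\eps}{\cos\theta}\Bigr)\omega_j\,d\theta
+\sum_{\theta\in\partial\Theta}\PP(|v_j(\theta)|<\eps).
\]
\end{proposition}
\begin{proof}
Almost surely $v_j$ is analytic and nonconstant. The sign changes of $X_j$ cut $\Theta$ into finitely many intervals on which $v_j$ is strictly monotone. Let $Q$ be the number of these sign changes at which $|v_j|<\eps$. Let $Q_0$ be the number of endpoints of $\Theta$ at which $|v_j|<\eps$.

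Suppose that $|s|<\eps$ and that $v_j$ takes exactly one of the values $0$ and $s$ on an interval of monotonicity. Then $|v_j|<\eps$ at one of the ends of that interval. Hence
\[
|N_j(\Theta)-N_j^\eps(\Theta)|\le3(Q+Q_0).
\]

It remains to bound $\E Q$. Near each point counted by $Q$, the function $X_j$ crosses $(-t,t)$ for all small $t$. By Fatou's lemma,
\[
\E Q\le\liminf_{t\to0^+}\int_\Theta\frac1{2t}\,
\E\bigl[\one_{|X_j|<t}\,|X_j'|\,\one_{|v_j|<\eps}\bigr]d\theta .
\]
Condition on $H$ and on the $j$-th column of $K$. This fixes $X_j$, $v_j$ and $y$, while $y^HKy$ is centered Gaussian with variance $\frac2\beta(y^Hy)^2$. By \eqref{vprime}, the conditional mean of $|X_j'|$ is therefore $\lesssim(1+|\xi_j|)\,y^Hy$.

Given $H$, the variable $\xi_j$ is independent of $(X_j,y)$, and $y^Hy=\sum_kw_k/d_k^2$. Proposition~\ref{prop:ibp} gives
\[
\frac1{2t}\E\bigl[\one_{|X_j|<t}\,y^Hy\mid H\bigr]\lesssim\E[|X_j|\mid H].
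\]
Since $(1+|s|)\phi(s)\lesssim e^{-2|s|}$, formulas \eqref{v} and \eqref{envelope} give
\[
\E\bigl[(1+|\xi_j|)\one_{|v_j|<\eps}\mid H\bigr]
\lesssim\min\Bigl(1,\frac\eps{\cos\theta}\Bigr)\omega_je^{\Delta_j}.
\]
We multiply these two bounds and apply \eqref{holder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rice}]
Let $\eps\to0$. The right side in Proposition~\ref{prop:stable} tends to zero, since $v_j(\theta)$ has no atoms. Also $\E N_j^\eps(\Theta)=\int_\Theta\E[2|X_j|\bar\chi_j]\,d\theta$, and $\bar\chi_j\to\phi(z_j)$ boundedly. This proves the identity. The inequality follows from \eqref{chibar} and \eqref{holder}.
\end{proof}

\begin{example}{\rm
Let $n=2$, $\beta=1$ and $m=0$. The factor $\ell_1-\ell_2$ in \eqref{density} cancels the denominator of $X_j$, and Theorem~\ref{thm:rice} becomes
\[
\E N=\sqrt{2\pi}\int_{-\pi/2}^{\pi/2}\int_\R\phi(\ell)\phi(\ell\tan\theta)\,d\ell\,d\theta=\sqrt2 .
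\]
This agrees with the explicit solution in \cite{SLB}. A generic 2-by-2 pair with indefinite $C$ has two 2D-eigenvalues, and $C$ is indefinite with probability $1/\sqrt2$.
\hfill$\Box$}
\end{example}

\section{Number of 2D-eigenvalues}\label{sec:number}

Let $u_\beta(x)=\sqrt{1-x^2}\,e_\beta(x)$ for $|x|\le1$, with $e_\beta$ as in \eqref{ebeta}, and let $u_\beta(x)=0$ otherwise. For $t\ne0$ define
\[
F_\beta(t)=\frac4\pi\int_{|t|}^\infty\frac{u_\beta(x)}{x}\,dx .
\]
For example, $F_1(t)=\frac4\pi\bigl(\log\frac{1+\sqrt{1-t^2}}{|t|}-\sqrt{1-t^2}\bigr)$ for $0<|t|\le1$. For $0<r\le\infty$, let $N(r)$ be the number of 2D-eigenvalues with $|\mu|\le r$, so that $N=N(\infty)$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
For the Gaussian pair \eqref{model}, uniformly in $n\ge2$, $m\in\R$ and $0<r\le\infty$,
\[
\E\,\biggl|\,N(r)-n\,\E F_\beta\biggl(\frac{(m+\xi)\sqrt{1+r^{-2}}}{2\sqrt n}\biggr)\biggr|
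\lesssim n^{19/20}\log n ,
\]
where the inner expectation is over $\xi\sim\mathcal N(0,2/\beta)$.
\end{theorem}

We prove it through two propositions. The first says that a weighted sum of truncated curvatures at a fixed $\theta$ has small variance. Its proof uses the Brascamp--Lieb inequality \cite{BL}. This states that, for a probability density proportional to $e^{-U}$ on an open convex set with $\nabla^2U$ positive definite,
\[
\Var Y\le\E\bigl[\nabla Y^T(\nabla^2U)^{-1}\nabla Y\bigr]
\]
for every bounded locally Lipschitz $Y$.

\begin{proposition}\label{prop:var}
Fix $\theta$, a number $L>0$ and deterministic $c_1,\dots,c_n\in\R$. Let $h(x)=\min(|x|,L)$. Then
\[
\Var\sum_jc_jh(X_j)\lesssim L\sqrt n\sum_jc_j^2 .
\]
\end{proposition}
\begin{proof}
Let $Y=\sum_jc_jh(X_j)$ and $D_{jk}=c_jh'(X_j)-c_kh'(X_k)$. The eigenvalues and $K$ are independent, so
\[
\Var Y\le\E\Var(Y\mid H)+\E\Var(Y\mid K)
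\]
by the Efron--Stein inequality \cite{BLM}. We have $\partial Y/\partial w_{jk}=D_{jk}/(\ell_j-\ell_k)$. The Gaussian Poincar\'e inequality in the entries of $K$ gives
\[
\E\Var(Y\mid H)\lesssim\E\sum_{j<k}\frac{D_{jk}^2w_{jk}}{(\ell_j-\ell_k)^2}.
\]
For the derivatives with respect to the eigenvalues and any $a\in\R^n$, we have
\[
a^T\nabla Y=-\sum_{j<k}D_{jk}w_{jk}\frac{a_j-a_k}{(\ell_j-\ell_k)^2},\qquad
a^T(\nabla^2U)a\ge\beta\sum_{j<k}\frac{(a_j-a_k)^2}{(\ell_j-\ell_k)^2},
\]
with $U$ as in \eqref{density}. The Cauchy--Schwarz and Brascamp--Lieb inequalities give
\[
\E\Var(Y\mid K)\lesssim\E\sum_{j<k}\frac{D_{jk}^2w_{jk}^2}{(\ell_j-\ell_k)^2}.
\]
Almost surely $D_{jk}^2\le2c_j^2\one_{|X_j|<L}+2c_k^2\one_{|X_k|<L}$. By Proposition~\ref{prop:ibp}, $\Var Y\lesssim L\sum_jc_j^2\,\E|X_j|$. Finally, $\E|X_j|\lesssim\sqrt n$.
\end{proof}

The second proposition is a law of large numbers for any set of eigencurves over any interval of $\mu$.

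\begin{proposition}\label{prop:lln}
Let $c_j(\theta)=\phi\bigl((m-\gamma_j\sin\theta)/\cos\theta\bigr)$. For every deterministic set $S\subseteq\{1,\dots,n\}$ and interval $\Theta\subseteq(-\pi/2,\pi/2)$,
\[
\E\,\Bigl|\sum_{j\in S}N_j(\Theta)-\sum_{j\in S}\kappa_j\int_\Theta c_j\,d\theta\Bigr|\lesssim n^{19/20}\log n .
\]
\end{proposition}
\begin{proof}
Set
\[
\eta=n^{-1/20},\qquad\eps=\eta^2,\qquad L=\eta^{-3}\sqrt n,\qquad h(x)=\min(|x|,L).
\]
All sums below are over $j\in S$. Note that $c_j\lesssim\omega_j\le1$. By Theorem~\ref{thm:rice} and \eqref{Omega}, both sums in the assertion have mean $O(n\log n)$. We may therefore assume $\eta\le1/2$. By the same two results, the set where $\cos\theta<\eta$ contributes $O(\eta n)$ to the mean of either sum. So we may also assume $\cos\theta\ge\eta$ on $\Theta$.

Now $\PP(|v_j|<\eps)\lesssim\eps/\eta=\eta$ at the endpoints of $\Theta$. Proposition~\ref{prop:stable} and \eqref{Omega} yield
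\[
\sum\E|N_j(\Theta)-N_j^\eps(\Theta)|\lesssim\eta\,n\log n .
\]
By \eqref{smoothed}, it suffices to prove for each fixed $\theta\in\Theta$ that
\begin{equation}\label{fixed}
\E\,\Bigl|\sum\chi_j|X_j|-\tfrac12\sum c_j\kappa_j\Bigr|
\lesssim\eta\sqrt n\,\Omega+\eta^{-4}\sqrt{n\Omega}.
\end{equation}
Indeed, by \eqref{Omega} the integral of the right side is
\[
O(\eta n\log n+\eta^{-4}n^{3/4})=O(n^{19/20}\log n).
\]
We prove \eqref{fixed} by five replacements.

\emph{Replace $|X_j|$ by $h(X_j)$.} Since $0\le|x|-h(x)\le|x|^{4/3}L^{-1/3}$, the bounds \eqref{chibar} and \eqref{holder} show that the mean error is at most
\[
L^{-1/3}\sum\E\bigl[\bar\chi_j|X_j|^{4/3}\bigr]\lesssim L^{-1/3}n^{2/3}\,\Omega=\eta\sqrt n\,\Omega .
\]

\emph{Replace $\chi_j$ by $\bar\chi_j$.} Condition on $H$ and on the off-diagonal part of $K$. The $X_j$ are then fixed, and the $\chi_j-\bar\chi_j$ are independent and centered. Since $\chi_j\le1/\eps$, the mean square error is at most
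\[
L^2\eps^{-1}\sum\E\bar\chi_j\lesssim\eta^{-8}n\,\Omega .
\]

\emph{Replace $\bar\chi_j$ by $c_j$.} The mean value theorem, the bound $|\phi'(t)|\lesssim e^{-|t|}$ and \eqref{envelope} give
\[
|\bar\chi_j-c_j|\lesssim\eta^{-1}(\eps+\Delta_j)\,\omega_je^{\Delta_j}.
\]
By \eqref{holder} and $n^{-1/7}\le\eps$, the mean error is $\lesssim\eta\sqrt n\,\Omega$.

\emph{Replace $\sum c_jh(X_j)$ by its mean.} By Proposition~\ref{prop:var}, the mean square error is $\lesssim\eta^{-3}n\,\Omega$.

\emph{Replace $\E h(X_j)$ by $\kappa_j/2$.} By \eqref{meanX} and the truncation bound in the first step, the error is $\lesssim(n^{1/4}+\eta\sqrt n)\,\Omega\lesssim\eta\sqrt n\,\Omega$.

Adding the five errors proves \eqref{fixed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:lln} with all indices and with $\Theta=\{|\sin\theta|\le s_0\}$, where $s_0=(1+r^{-2})^{-1/2}$. It remains to evaluate
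\[
\bar N=\int_\Theta\sum_j\kappa_jc_j\,d\theta .
\]
For fixed $\theta$, the summand is the value at $x=q_j$ of
\[
2\sqrt n\,e_\beta(x)\,\phi\Bigl(\frac{m-2\sqrt n\,x\sin\theta}{\cos\theta}\Bigr).
\]
This function has total variation $O(\sqrt n)$ on $[-1,1]$. Since the $q_j$ are quantiles of the semicircle density,
\[
\bar N=\frac{2n}\pi\int_\Theta\int_\R2\sqrt n\,u_\beta(x)\,
\phi\Bigl(\frac{m-2\sqrt n\,x\sin\theta}{\cos\theta}\Bigr)dx\,d\theta+O(\sqrt n).
\]
Take the argument of $\phi$ as the new inner variable, and put $s=|\sin\theta|$. As $u_\beta$ and $\phi$ are even, we obtain
\[
\bar N=\frac{4n}\pi\int_0^{s_0}\E\,u_\beta\biggl(\frac{m+\xi\sqrt{1-s^2}}{2\sqrt n\,s}\biggr)\frac{ds}s+O(\sqrt n).
\]
Replacing $\sqrt{1-s^2}$ by $1$ changes the argument of $u_\beta$ by at most $|\xi|s/(2\sqrt n)$. The function $u_\beta$ is H\"older continuous on $\R$ with exponent $1/2$, so $\bar N$ changes by $O(n^{3/4})$. The theorem now follows from
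\[
\frac4\pi\int_0^{s_0}u_\beta(t/s)\,\frac{ds}s=F_\beta(t/s_0).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Consider the Gaussian pair \eqref{model}.
\begin{enumerate}
\item[(i)] If $m=0$, then \eqref{real} holds for $\beta=1$ and \eqref{complex} holds for $\beta=2$, with $\E|\mathcal R|\lesssim n^{19/20}\log n$.
\item[(ii)] If $m=0$ and $a\in[0,1/2]$ is fixed, then $N(n^{-a})/N\to1-2a$ in probability.
\item[(iii)] If $m=2t\sqrt n$ with fixed $t\ne0$, then $N/n\to F_\beta(t)$ in mean.
\end{enumerate}
\end{corollary}
\begin{proof}
From \eqref{ebeta} and $\int_0^1\sqrt{1-x^2}\arcsin x\,dx=\frac{\pi^2}{16}-\frac14$, we get for all $t\ne0$
\[
F_1(t)=\frac4\pi\Bigl(\log\frac2{|t|}-1\Bigr)+O(t^2),\qquad
F_2(t)=\frac8{\pi^2}\Bigl(\log\frac1{|t|}-\frac34+\frac{\pi^2}{16}\Bigr)+O(t^2).
\]
Also $\E\log(2\sqrt n/|\xi|)=\frac12(\log n+\gamma_E+\log(4\beta))$. Theorem~\ref{thm:main} with $r=\infty$ gives (i). With $r=n^{-a}$, its deterministic term is $\frac2\pi e_\beta(0)(1-2a)\,n\log n+O(n)$, which gives (ii).

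For (iii), note that $F_\beta$ is continuous away from zero, has compact support, and has only a logarithmic singularity at zero. Hence $\E F_\beta(t+\xi/(2\sqrt n))\to F_\beta(t)$.
\end{proof}

Part (ii) explains the logarithm. The 2D-eigenvalues are spread evenly over the scales $n^{-1/2}\le|\mu|\le1$. In part (iii), the positive and negative eigenvalues of $C$ occur in different proportions, and the count is at most linear in $n$.

\section{Eigenvalue optimization revisited}\label{sec:opt}

We now take $m=0$ and consider a single eigencurve $\lambda_k$. The curve $\lambda_1$ is convex, so local minimization of $\lambda_1$ is global. The next theorem shows how far into the spectrum the stationary point remains unique for a Gaussian pair. By Parseval's identity,
\begin{equation}\label{W}
W(\ell):=\int_{-\pi/2}^{\pi/2}\phi(\ell\tan\theta)\,d\theta
=\int_\R\frac{\phi(\ell\mu)}{1+\mu^2}\,d\mu=\int_0^\infty e^{-s^2/\beta-|\ell|s}\,ds .
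\end{equation}
The last expression shows that $\log W$ is Lipschitz, that $W(\ell)\asymp(1+|\ell|)^{-1}$, and that $|\ell|W(\ell)\to1$ as $|\ell|\to\infty$.

\begin{theorem}\label{thm:opt}
Let $A$ and $C$ be independent Gaussian matrices, and let $N_k$ be the number of stationary points of $\lambda_k$.
\begin{enumerate}
\item[(i)] Uniformly in $1\le k\le n$,
\[
\E N_k=2\sqrt n\,e_\beta(q_k)\,W(2\sqrt n\,q_k)\,\bigl(1+O(n^{-1/7})\bigr).
\]
In particular, $\E N_k\to e_\beta(q)/|q|$ if $q_k\to q\ne0$, and $\E N_{\lceil n/2\rceil}\sim e_\beta(0)\sqrt{\pi\beta n}$.
\item[(ii)] For a sequence $k=k(n)$, we have $\PP(N_k=1)\to1$ if and only if $\min(k,n-k)=o(n)$.
\item[(iii)] If $k/n\to\alpha\in(0,1/2)$, then the probability that $\lambda_k$ has at least two local minimizers has a positive lower limit.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rice}, $\E N_k=\E[2|X_k|W(\ell_k)]$. Since $\log W$ is Lipschitz,
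\[
|W(\ell_k)-W(\gamma_k)|\lesssim W(\gamma_k)\Delta_ke^{c\Delta_k}.
\]
So (i) follows from \eqref{meanX} and \eqref{holder}.

By \eqref{v}, $v_k(\pm\pi/2)=\pm\ell_k(\pm\pi/2)$. If $|q_k|$ stays away from zero, Theorem~\ref{thm:rigid} shows that these two numbers have the signs of $\pm q_k$ with probability tending to one. In that event $N_k\ge1$. If $\min(k,n-k)=o(n)$, then $|q_k|\to1$, and (i) gives $\E N_k\to1$. Hence $\PP(N_k=1)\to1$.

Conversely, suppose that $q_k\to q\in(-1,1)$ along a subsequence, and put $M=\E N_k$. By (i), $M\asymp\sqrt n/(1+|\gamma_k|)$ and $M\to e_\beta(q)/|q|\in(1,\infty]$. We must exclude that this excess over one comes from a rare event.

Apply Proposition~\ref{prop:stable} with $\min(1,x)\le\sqrt x$. We have
\[
\int_{-\pi/2}^{\pi/2}\frac{e^{-|\gamma_k\sin\theta|}}{\sqrt{\cos\theta}}\,d\theta\lesssim\frac1{1+|\gamma_k|},
\qquad \PP(|\ell_k|<1)\lesssim e^{-|\gamma_k|},
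\]
where the second bound follows from \eqref{rigid}. Therefore
\[
\E|N_k-N_k^\eps|\lesssim(\sqrt\eps+n^{-1/2})M .
\]
Next, $\chi_k\le1/\eps$ together with \eqref{chibar} and \eqref{holder} gives $\|\chi_kX_k\|_{5/4}\lesssim\eps^{-1/5}\omega_k^{4/5}\sqrt n$. By Minkowski's inequality, $\|N_k^\eps\|_{5/4}\lesssim\eps^{-1/5}M$. H\"older's inequality now yields
\[
M-1\le\E[N_k\one_{N_k>1}]\lesssim M\bigl(\sqrt\eps+n^{-1/2}+\eps^{-1/5}\,\PP(N_k>1)^{1/5}\bigr).
\]
Choosing $\eps$ small and fixed shows that $\liminf\PP(N_k>1)>0$ along the subsequence. This proves (ii).

For (iii), observe that the zeros of $v_k$ are almost surely simple. Indeed, for almost every $(A,G)$ only finitely many shifts $m$ make zero a critical value of $v_k$. By Fubini's theorem the claim holds for almost every $m$. It then holds for $m=0$, because the laws of $(A,G+mI)$ are mutually absolutely continuous.

Here $q_k\to q\in(0,1)$, so $v_k(-\pi/2)<0<v_k(\pi/2)$ with probability tending to one. On this event, $N_k>1$ forces at least two sign changes of $v_k$ from negative to positive. The bound on $\PP(N_k>1)$ completes the proof.
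\end{proof}

\section{Conclusion}\label{sec:concl}

For Gaussian pairs with an arbitrary scalar shift of $C$, we determined the number of 2D-eigenvalues up to an error of mean size $O(n^{19/20}\log n)$. We also determined how they are distributed among the eigencurves and along the $\mu$-axis. Without a shift their number has order $n\log n$, so only a fraction of order $(\log n)/n$ of the $n(n-1)$ complex critical points is real. In that case, an eigencurve whose index is within $o(n)$ of either end has a single stationary point with probability tending to one.

The proofs use the independence of $H(\theta)$ and $H'(\theta)$. They do not cover non-Gaussian entries, or structured pairs such as the one arising from the distance to instability. We have not determined the true order of the fluctuations of $N$.

\appendix
\section{Proof of Proposition~\ref{prop:stein}}\label{app}

We use $\ell$ and the $d_k$ ($k\ne j$) as coordinates on $\{\ell_1>\cdots>\ell_n\}$. Then \eqref{density} reads
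\[
\varrho\propto\prod_k|d_k|^\beta\,\prod_{k<l}|d_k-d_l|^\beta\,
\exp\Bigl(-\frac\beta4\Bigl[\ell^2+\sum_k(\ell-d_k)^2\Bigr]\Bigr).
\]
Let $\mathcal Lf$ denote the expression inside the expectation in \eqref{stein}.

First take $f_t(x)=e^{{\tt i}tx}$ with real $t\ne0$. Put
\[
\zeta=\frac{2{\tt i}t}\beta,\qquad
\Pi=\prod_k\Bigl(1-\frac\zeta{d_k}\Bigr)^{-\beta/2},\qquad
S_p=\sum_k\frac1{(d_k-\zeta)^p}.
\]
The characteristic function of $w_k$ gives $\E[f_t(X)\mid H]=\Pi$. Differentiating in $t$, we get
\[
\E[Xf_t(X)\mid H]=S_1\Pi,\qquad
\E[X^2f_t(X)\mid H]=\Bigl(S_1^2+\frac2\beta S_2\Bigr)\Pi .
\]
Since $f_t'=\frac{\beta\zeta}2f_t$, it follows that
\begin{equation}\label{cond}
\E[\mathcal Lf_t\mid H]
=\Pi\Bigl\{\frac{\beta\zeta}2\Bigl[S_1^2+\frac2\beta S_2+(\zeta-\ell)S_1+n-1\Bigr]-\beta S_1+\frac{\beta\ell}2\Bigr\}.
\end{equation}
As $\zeta$ is imaginary, $|\Pi|\le1$ and $|d_k-\zeta|\ge\max(|d_k|,|\zeta|)$. Hence, with a constant $c(n)$,
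\begin{equation}\label{dom}
|\E[\mathcal Lf_t\mid H]|\le c(n)(1+|t|)\Bigl(1+|\ell|+\sum_k|d_k|^{-1}\Bigr).
\end{equation}
The right side is integrable.

Consider the smooth bounded vector field
\[
V=\partial_\ell+\sum_k\frac{d_k}{d_k-\zeta}\,\partial_{d_k}.
\]
We have $\operatorname{div}V=-\zeta S_2$ and $V\log\Pi=-\frac{\beta\zeta}2S_2$. The three factors of $\varrho$ contribute, in order,
\[
V\log\varrho=\beta S_1-\frac{\beta\zeta}2(S_1^2-S_2)
-\frac\beta2\bigl[\ell+\zeta(n-1)+\zeta(\zeta-\ell)S_1\bigr].
\]
Adding these expressions and comparing with \eqref{cond}, we find
\[
\varrho\,\E[\mathcal Lf_t\mid H]=-\operatorname{div}(\varrho\,\Pi V).
\]
The field $\varrho\Pi V$ vanishes on the boundary of the domain and has Gaussian decay. By the divergence theorem, \eqref{cond} has mean zero.

Next let $f$ be smooth with compact support, and write $f=\int\hat f(t)f_t\,dt$. Given $H$, all moments of $X$ are finite, so $\E[\mathcal Lf\mid H]=\int\hat f(t)\E[\mathcal Lf_t\mid H]\,dt$. By \eqref{dom} and Fubini's theorem, $\E\mathcal Lf=0$. Mollification extends this to compactly supported $C^2$ functions.

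Finally, let $f$ be as in the proposition. Multiply it by a smooth cutoff $\varphi(x/R)$, $R\ge1$, where $\varphi$ has compact support and equals one near zero. The resulting expressions $\mathcal L(f\varphi(\cdot/R))$ are bounded by a multiple of $1+|X|+|\ell|$, uniformly in $R$. Dominated convergence as $R\to\infty$ gives \eqref{stein}. \hfill$\Box$

\end{document}
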